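\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A Pricing Proof for Energy-Efficient Scheduling on Restricted Parallel Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Jin, Zhang, Song, Fan and Liu studied tasks with a common deadline, each eligible for at most $p$ processors, when speed $s$ costs power $s^\alpha$ ($\alpha>1$) and the minimum speed is not binding. They proved that, on feasible instances, rounding a convex relaxation approximates the minimum energy within $2^{\alpha-1}(2-1/p^\alpha)$, and exceeds the capacity of a processor by less than one task. We give a shorter proof: put a price on every task, and add up the prices in two ways. For the same algorithm and the same load guarantee, this yields the factor $2^{\alpha-1}(2-1/\alpha)$, which is smaller for every $p\ge2$. The case $p=1$ is trivial. The argument also shows that convex programming and rounding can be avoided. A loop that moves one task at a time attains the same factor and exceeds each capacity by at most one task.
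\end{abstract}

\section{Introduction}
A processor saves energy by running slowly. In the speed scaling model \cite{YDS}, power grows like $s^\alpha$ with the speed $s$. When all tasks share a deadline, saving energy therefore means minimizing the sum of the $\alpha$-th powers of the processor loads. Jin et al.\ \cite{Jin} studied this problem when each task may use only some of the processors, and named it SEMRPP. Their main result \cite[Theorem 2]{Jin} concerns an algorithm called Relaxation-Dependent rounding. It has two parts: (i) the algorithm is a polynomial time $2^{\alpha-1}(2-1/p^\alpha)$-approximation, where $p$ is the largest size of an eligibility set; (ii) rounding raises a load by less than the largest task fractionally assigned to that processor.

\textbf{Previous Work: }The rounding goes back to Lenstra et al.\ \cite{LST}. Azar et al.\ \cite{AERW} analysed it for restricted processors by the triangle inequality, which gives the weaker energy factor $2^\alpha$. The same inequality underlies later treatments \cite{CS,ABL}. Better factors, at least for small $\alpha$, are known even on unrelated processors, from stronger relaxations and more elaborate rounding or analysis. See Azar and Epstein \cite{AE}, Kumar et al.\ \cite{KMPS}, and Im and Li \cite{IL}, who reach $4/3$ for $\alpha=2$.

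The simplest earlier proof of (i) and (ii) that we know is the one in \cite{Jin}, which refines \cite{AERW}. It divides the output into two schedules, compares each with the optimum by a separate argument, and recombines them in the $\ell_\alpha$ norm. The gain over $2^\alpha$ comes from a further chain of estimates on the fragments of the split tasks.

\textbf{Our contribution: }We replace that analysis by two inequalities, each about a single processor (Lemma~\ref{price}). They involve no norms, no fragments and no parameter $p$. We retain from \cite{Jin} the relaxation bound and the inequality $(u+v)^\alpha\le2^{\alpha-1}(u^\alpha+v^\alpha)$. The fact that shortens the proof is that an optimal fractional assignment sends each task only to its least loaded eligible processors. Under the assumptions of \cite{Jin}, recalled in Section 2, we obtain both (i) and (ii) for the original algorithm, together with the factor
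\[
\rho=2^{\alpha-1}\Bigl(2-\frac1\alpha\Bigr).
\]
This improves on (i) whenever $p\ge2$, although it is not the best factor known for the problem.

Lemma~\ref{price} does not ask how the schedule was found. As a supplement, we apply it to an elementary algorithm with no relaxation and no rounding. That algorithm has factor $\rho$, exceeds each capacity by at most one task, and is optimal when the tasks have equal size.

Several ideas are borrowed. Lemma~\ref{level} is the standard optimality condition, and its independence of $\alpha$ is known \cite{Fuj,AERW}. Comparing what a task pays with what it would pay in an optimal solution is the usual pattern of price-of-anarchy proofs, for example \cite{CSS}. What we add is the choice of price and its use for this rounding. The supplementary algorithm moves tasks along shortest paths, as Gairing et al.\ \cite{GLMM} do for makespan and as \cite{BKV,FSVX} do for fairness up to one item. Its distances stay monotone while a threshold rises, as in parametric flow \cite{GGT}. Faster algorithms for equal tasks are known \cite{HLLT}.

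Section 2 fixes the model and Section 3 proves the two lemmas. Section 4 completes the proof of the main theorem. Sections 5 and 6 contain the supplement, on which that proof does not depend, and Section 7 concludes.

\section{Problem and Model}
There are tasks $J_1,\dots,J_n$ and processors $P_1,\dots,P_m$. Task $J_j$ has a positive integer size $w_j$ and a nonempty set $\mathcal M_j$ of eligible processors. Put $p=\max_j|\mathcal M_j|$. All tasks are available at time $0$, must finish by time $C$, and cannot migrate. Fix a real $\alpha>1$.

By convexity, a processor with load $T$ does best at the constant speed $T/C$, and then uses energy $T^\alpha/C^{\alpha-1}$. As in \cite{Jin}, the minimum speed is assumed not to be binding. The maximum speed gives every processor a capacity $K=s_{max}C$, which we take to be rational.

An \emph{assignment} is a matrix $x\ge0$ such that $\sum_i x_{ij}=1$ for all $j$, and $x_{ij}=0$ for $P_i\notin\mathcal M_j$. The \emph{load} of $P_i$ is $\sum_jx_{ij}w_j$. The assignment is \emph{feasible} if no load exceeds $K$. Dropping the constant $C^{1-\alpha}$, the problem is
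\[
\mathbf{(P)}\qquad \min\ \sum_{i=1}^m\Bigl(\sum_{j=1}^n x_{ij}w_j\Bigr)^\alpha
\quad\text{over feasible integral assignments }x.
\]
We assume throughout that $\mathbf{(P)}$ is feasible, and denote its value by $OPT$. The \emph{relaxation} drops integrality, so its value is at most $OPT$. As in \cite{Jin}, an approximation algorithm may return an assignment that exceeds $K$, and the excess is bounded separately.

For the integral assignment under discussion, $T_i$ is the load of $P_i$ and $b_i$ is the size of its largest task, with $b_i=0$ if it has none.

\section{Preliminary Lemmas}
Both lemmas use Young's inequality,
\begin{equation}\label{young}
uv^{\alpha-1}\le\frac1\alpha\,u^\alpha+\Bigl(1-\frac1\alpha\Bigr)v^\alpha\qquad(u,v\ge0).
\end{equation}

\begin{lemma}\label{level}
A feasible assignment $x$ with loads $L_i$ is optimal for the relaxation if and only if $x_{ij}>0$ implies $L_i=\min_{P_k\in\mathcal M_j}L_k$. In particular, the optimal solutions are the same for all $\alpha>1$.
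\end{lemma}
\begin{proof}
If the condition fails, shifting a little of $J_j$ to a less loaded eligible processor keeps feasibility and lowers the cost. If it holds, then for any assignment with loads $Y_i$,
\[
\sum_iL_i^\alpha=\sum_jw_j\min_{P_k\in\mathcal M_j}L_k^{\alpha-1}\le\sum_iY_iL_i^{\alpha-1},
\]
and (\ref{young}) gives $\sum_iL_i^\alpha\le\sum_iY_i^\alpha$.\qed
\end{proof}

\begin{lemma}\label{price}
Suppose that an integral assignment and numbers $h_1,\dots,h_m\ge0$, called heights, satisfy the following:
\begin{enumerate}
\item[(a)] every task is on one of its eligible processors of least height;
\item[(b)] $T_i-b_i\le h_i$ for every $i$;
\item[(c)] $\sum_ih_i^\alpha\le OPT$.
\end{enumerate}
Then $\sum_iT_i^\alpha\le\rho\cdot OPT$.
\end{lemma}
\begin{proof}
Give $J_j$ the price
\[
\pi_j=w_j\cdot\max\Bigl\{w_j,\ \min_{P_k\in\mathcal M_j}h_k\Bigr\}^{\alpha-1}.
\]
In the given assignment, a largest task on $P_i$ has price at least $b_i^\alpha$. By (a) and (b), the other tasks there have total price at least $(T_i-b_i)h_i^{\alpha-1}\ge(T_i-b_i)^\alpha$. By convexity,
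\begin{equation}\label{up}
T_i^\alpha\le2^{\alpha-1}\bigl(b_i^\alpha+(T_i-b_i)^\alpha\bigr)\le2^{\alpha-1}\sum_{J_j\text{ on }P_i}\pi_j .
\end{equation}
Now let an optimal solution of $\mathbf{(P)}$ put the task set $\mathcal O_i$, of total size $O_i$, on $P_i$. Each of these tasks has size at most $O_i$ and is eligible for $P_i$. With (\ref{young}), this gives
\begin{equation}\label{down}
\sum_{J_j\in\mathcal O_i}\pi_j\le\max\{O_i^\alpha,\ O_ih_i^{\alpha-1}\}\le O_i^\alpha+\Bigl(1-\frac1\alpha\Bigr)h_i^\alpha .
\end{equation}
Summing (\ref{up}) and (\ref{down}) over $i$ and using (c), we get
$\sum_iT_i^\alpha\le2^{\alpha-1}\sum_j\pi_j\le\rho\cdot OPT$.\qed
\end{proof}

\section{General tasks}
We first recall the algorithm analysed in \cite{Jin}. The \emph{support graph} of an assignment $x$ joins $P_i$ to $J_j$ when $x_{ij}>0$, by an edge of weight $x_{ij}w_j$. A task is \emph{split} if it has at least two neighbours.

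\medskip\noindent\textbf{Algorithm 1 (Relaxation-Dependent rounding).}
\begin{enumerate}
\item Compute an optimal solution $x^*$ of the relaxation.
\item While the support graph has a cycle, let $\epsilon$ be the weight of a lightest edge on it. Starting at that edge, alternately subtract and add $\epsilon$ around the cycle.
\item Assign every unsplit task to its processor and delete it from the graph. Root each remaining tree that contains a task at a task, and assign every split task to one of its children.
\end{enumerate}
In \cite{Jin} a least loaded child is chosen. The proof below allows any choice.

\begin{theorem}\label{main}
Let $\alpha>1$ and let $\mathbf{(P)}$ be feasible. Algorithm 1 can be run in polynomial time, and its output has the following properties.
\begin{enumerate}
\item[(i)] $\sum_iT_i^\alpha\le2^{\alpha-1}\bigl(2-\max\{\frac1\alpha,\frac1{p^\alpha}\}\bigr)\,OPT$.
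\item[(ii)] Let $x^*$ be the assignment after step 2, and let $L_i$ be its loads. Then
\[
T_i<L_i+\max_{j:\,0<x^*_{ij}<1}w_j
\]
for every $P_i$ adjacent to a split task. On the other processors, where the maximum is over the empty set, $T_i=L_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{level}, step 1 may be carried out with $\alpha=2$. An exact rational minimizer of a rational convex quadratic function over a nonempty rational polytope can be found in polynomial time \cite{KTK}. Each round of step 2 deletes an edge, creates none, and preserves both the total weight at every vertex and a common denominator of the weights. So there are at most $mn$ rounds, on numbers of polynomial length, and $x^*$ remains optimal. Step 3 is possible because a split task has at least two neighbours and at most one parent.

(ii) A processor has at most one parent, so it receives at most one split task. If $P_i$ receives the split task $J_j$, then
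\begin{equation}\label{one}
T_i-w_j\le L_i-x^*_{ij}w_j<L_i .
\end{equation}
Otherwise $T_i\le L_i$, with equality if $P_i$ is adjacent to no split task.

(i) Apply Lemma~\ref{price} with $h_i=L_i$. Tasks are assigned along support edges, so Lemma~\ref{level} gives (a). The previous paragraph gives (b), since $w_j\le b_i$ in (\ref{one}). The relaxation bound is (c). Hence the factor is at most $\rho$. If $p\ge2$, this is the claim, because $p^\alpha\ge2^\alpha>\alpha$. If $p=1$, there is only one assignment, and it is optimal.\qed
\end{proof}

This proves \cite[Theorem 2]{Jin} in full. As for $s_{max}$, we have $L_i\le K$, so part (ii) bounds the excess over the capacity. There is no excess when $K\ge\max_iL_i+\max_jw_j$.

\section{General tasks without relaxation}
The only nonelementary tool above is the solver in step 1. It can be avoided by constructing the heights directly.

We maintain an integral assignment and a threshold $t$. Call $P_i$ \emph{heavy} if $T_i-b_i>t$. Draw an arc from $P_i$ to $P_k$ if some task currently on $P_i$ is eligible for $P_k$. Let $d_i$ be the distance from the set of heavy processors to $P_i$, and let $R$ be the set of processors at finite distance. These are recomputed before every iteration. Note that a task on a processor of $R$ has $\mathcal M_j\subseteq R$.

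\medskip\noindent\textbf{Algorithm 2.} Start from any integral assignment, ignoring $K$, with $t=0$ and all $h_i=0$. While $R\neq\emptyset$, take a least loaded $P_k\in R$, breaking ties by smallest $d_k$, and do one of the following.
\begin{itemize}
\item \emph{Move}, if $T_k\le t$: transfer to $P_k$ one task eligible for it from a processor $P_i$ with $d_i=d_k-1$.
\item \emph{Raise}, if $T_k>t$: set $t=T_k$, and set $h_i=t$ for all $P_i\in R$.
\end{itemize}
In a move $P_k$ is not heavy, so $d_k\ge1$ and the required task exists.

\begin{theorem}\label{comb}
Let $\alpha>1$ and let $\mathbf{(P)}$ be feasible. Algorithm 2 stops after $O(m^2n^2)$ arithmetic operations. Its output satisfies $\sum_iT_i^\alpha\le\rho\cdot OPT$ and $T_i\le L_i+b_i\le K+b_i$ for all $i$, where $L_i$ are the loads of an optimal solution $x^*$ of the relaxation.
\end{theorem}
\begin{proof}
\emph{Distances never decrease.} Neither raising $t$ nor losing a task can make a processor heavy. The receiver of a move had load at most $t$, so it does not become heavy either. Moving $J_j$ from $P_i$ to $P_k$ creates only arcs from $P_k$ to processors $P_l\in\mathcal M_j$. These already had $d_l\le d_i+1=d_k$, so no distance is shortened. In particular $R$ only shrinks, a processor outside $R$ is never changed again, and $h_i=t$ throughout $R$.

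\emph{Running time.} Finite distances are at most $\min\{m,n\}$, since the arcs of a shortest path leave distinct nonempty processors. Each move takes a task to a greater distance, so there are at most $n\min\{m,n\}$ moves. After a raise, either $P_k$ leaves $R$ or the next iteration is a move. Thus there are $O(mn)$ iterations, and each costs $O(mn)$ by breadth-first search.

It remains to check the conditions of Lemma~\ref{price}.

(a) Let $J_j$ end on $P_i$. We may assume $h_i>0$, and consider the last raise of $h_i$. At that moment $J_j$ was on a processor of $R$, because $P_i\in R$ and tasks outside $R$ never move. So all of $\mathcal M_j$ received the height $h_i$, and heights never fall.

(b) When $P_i$ is first outside $R$, it is not heavy and $h_i=t$.

(c) Consider a raise to the value $t$, and let $U=\{P_i\in R:L_i<t\}$. A task currently on $U$ has $\mathcal M_j\subseteq R$ and has an eligible processor with $L_i<t$. By Lemma~\ref{level}, $x^*$ places all of this task on $U$. Therefore
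\[
\sum_{P_i\in U}L_i\ge\sum_{P_i\in U}T_i\ge t|U|,
\]
which forces $U=\emptyset$. Hence $h_i\le L_i$ for all $i$. This gives (c), and together with (b) it gives the load bound.\qed
\end{proof}

This load bound differs from Theorem~\ref{main}(ii): it is not stated strictly, and it refers to the largest task assigned to $P_i$. Algorithm 2 never computes $x^*$.

\section{Uniform tasks}
For tasks of equal size, Jin et al.\ give a separate exact algorithm with running time $O(mn^3\log n)$ \cite[Theorem 1]{Jin}. Algorithm 2 covers this case too.

\begin{corollary}
If $\mathbf{(P)}$ is feasible and all tasks have equal size, Algorithm 2 finds a feasible optimal solution in $O(mn^3)$ operations.
\end{corollary}
\begin{proof}
Scale the sizes to $1$. Each raise increases the integer $t\le n$, and there are at most $n^2$ moves. This gives the running time.

The inequalities $T_i\ge h_i$ hold throughout. A raise clearly keeps them. In a move, the tie-breaking rule gives the sender a load $T_i>T_k\ge t$, so it can spare a task. With (b), we get $T_i\in\{h_i,h_i+1\}$ at the end.

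Put $g_i=(h_i+1)^\alpha-h_i^\alpha$. For any integral assignment with loads $Y_i$, convexity gives $Y_i^\alpha\ge T_i^\alpha+g_i(Y_i-T_i)$. Since $g_i$ increases with $h_i$, (a) gives $\sum_ig_iY_i\ge\sum_ig_iT_i$. Thus $\sum_iT_i^\alpha\le\sum_iY_i^\alpha$. The output does not depend on $\alpha$, so letting $\alpha\to\infty$ shows that it also minimizes the largest load. It is therefore feasible.\qed
\end{proof}

\section{Conclusion}
The energy bound of Jin et al.\ follows from counting one set of task prices twice, once in the computed schedule and once in an optimal one. In their model, and with their load guarantee unchanged, the count gives the factor $2^{\alpha-1}(2-1/\alpha)$. All it needs is a suitable height for each processor, which either the relaxation or Algorithm 2 supplies.

\begin{thebibliography}{99}
\bibitem{YDS} F. Yao, A. Demers, S. Shenker: A scheduling model for reduced CPU energy. FOCS 1995, 374--382.
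\bibitem{Jin} X. Jin, F. Zhang, Y. Song, L. Fan, Z. Liu: Energy-efficient scheduling with time and processors eligibility restrictions. arXiv:1301.4131 (2013).
\bibitem{LST} J.K. Lenstra, D.B. Shmoys, \'E. Tardos: Approximation algorithms for scheduling unrelated parallel machines. Math. Program. 46 (1990), 259--271.
\bibitem{AERW} Y. Azar, L. Epstein, Y. Richter, G.J. Woeginger: All-norm approximation algorithms. J. Algorithms 52 (2004), 120--133.
\bibitem{CS} D. Chakrabarty, C. Swamy: Simpler and better algorithms for minimum-norm load balancing. ESA 2019. arXiv:1905.00044.
\bibitem{ABL} S. Assadi, A. Bernstein, Z. Langley: All-norm load balancing in graph streams via the multiplicative weights update method. arXiv:2301.07007 (2023).
\bibitem{AE} Y. Azar, A. Epstein: Convex programming for scheduling unrelated parallel machines. STOC 2005, 331--337.
\bibitem{KMPS} V.S.A. Kumar, M.V. Marathe, S. Parthasarathy, A. Srinivasan: A unified approach to scheduling on unrelated parallel machines. J. ACM 56(5) (2009).
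\bibitem{IL} S. Im, S. Li: Improved approximations for unrelated machine scheduling. arXiv:2211.10398 (2022).
\bibitem{Fuj} S. Fujishige: Lexicographically optimal base of a polymatroid with respect to a weight vector. Math. Oper. Res. 5 (1980), 186--196.
\bibitem{CSS} J.R. Correa, A.S. Schulz, N.E. Stier-Moses: Selfish routing in capacitated networks. Math. Oper. Res. 29 (2004), 961--976.
\bibitem{GLMM} M. Gairing, T. L\"ucking, M. Mavronicolas, B. Monien: Computing Nash equilibria for scheduling on restricted parallel links. Theory Comput. Syst. 47 (2010), 405--432.
\bibitem{BKV} S. Barman, S.K. Krishnamurthy, R. Vaish: Finding fair and efficient allocations. EC 2018, 557--574.
\bibitem{FSVX} R. Freeman, S. Sikdar, R. Vaish, L. Xia: Equitable allocations of indivisible goods. arXiv:1905.10656 (2019).
\bibitem{GGT} G. Gallo, M.D. Grigoriadis, R.E. Tarjan: A fast parametric maximum flow algorithm and applications. SIAM J. Comput. 18 (1989), 30--55.
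\bibitem{HLLT} N.J.A. Harvey, R.E. Ladner, L. Lov\'asz, T. Tamir: Semi-matchings for bipartite graphs and load balancing. J. Algorithms 59 (2006), 53--78.
\bibitem{KTK} M.K. Kozlov, S.P. Tarasov, L.G. Khachiyan: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. 20(5) (1980), 223--228.
\end{thebibliography}

\end{document}
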